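# Counterfactual Generation with Dense Style Influence: Sharp and Stable Identifiability Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

To change the style of a sample while keeping its content, a model must first tell the two apart. Yan et al. (2023) identify content, even when style depends on it, provided that each style coordinate affects fewer observed coordinates than each content coordinate. Their theorem excludes styles that affect the whole observation, and it assumes that no cancellation occurs in the learned model. We remove both restrictions for generic generators. We measure a latent coordinate by its *width*, the size of a bottleneck through which its effect passes. The bottleneck may be dense, nonlinear and dependent on the content. We give a sharp Hall-type condition under which every matching model with narrow style coordinates recovers the content. With $m$ observed coordinates, $d$ latent coordinates and unrestricted content influence, it permits any style width up to $m-d$. A companion condition identifies each exogenous style variable. Content identification is also Hölder stable, which gives a finite-sample guarantee. For affine bottlenecks of width $r$, our exponent approaches the optimal value $1/(r+1)$ in high dimension.

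## 1 Introduction

Counterfactual generation asks how a sentence would read with another sentiment, or how an object would look under another light. Without paired data or labels, the answer is well defined only if the data distribution determines the content. Independence of content and style would help, but it rarely holds.

Yan et al. (2023) replace independence with relative sparsity of the generator's Jacobian. Three difficulties remain. First, lighting changes every pixel, and the words that carry sentiment can occur at every position, so the style columns of the Jacobian may have full support. Yan et al. list dense style influence as a limitation. Second, one of their hypotheses concerns the learned model, and their objective does not enforce it. Third, the theorem needs exact zeros and an exactly matched distribution.

We address these difficulties by studying the curves that a single latent coordinate traces in the data space. Our contributions are as follows.

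1) We identify content under dense style influence, with no assumption about cancellations in the estimator. Our condition is sharp, both for dense generators and for the sparse generators of Yan et al. (Theorem 1).

2) We identify the individual exogenous style variables, and hence the counterfactuals, even when the content and style supports coincide (Theorem 2).

3) We prove that content identification survives approximate bottlenecks, bounded noise and finite samples (Theorem 3).

## 2 Related work

**Identification through sparsity.** Our starting point is Theorem 1 of Yan et al. (2023), which builds on Zheng et al. (2022). Zheng et al. (2026a) treat general support patterns but keep a support condition that involves the estimator. Matthes et al. (2026) use such a condition for their Type M criterion. Their Type S criterion avoids it by assuming a pointwise sparsity gap. Zheng et al. (2026b) obtain robust recovery when the latents are already known up to a rotation. These criteria all use zeros of the Jacobian, which our generators need not have.

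**Identification with dense Jacobians.** Kong et al. (2022), Shrestha and Fu (2025) and Timilsina et al. (2026) use several domains that share one content distribution. The last of these also uses orthogonal influences to identify style. Other results assume vanishing cross derivatives (Lachapelle et al., 2023; Brady et al., 2025; Type H of Matthes et al., 2026) or sufficiently diverse gradients (Nguyen and Fu, 2025). We need one distribution and none of these conditions.

**Ideas we borrow.** Style subspaces that depend on content appear in bilinear models (Tenenbaum and Freeman, 2000) and in models of illumination (Basri and Jacobs, 2003). Our use of polynomial perturbations and covering estimates follows Sauer et al. (1991), and our passage to Hölder bounds follows Hunt and Kaloshin (1999). Our dimension condition has the form of Rado's (1942) extension of Hall's condition. For coordinate supports it resembles the overlap-rank condition of Zheng et al. (2022). The last step of Theorem 2 is the standard quantile argument for monotone mechanisms (see Nasr-Esfahany et al., 2023).

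## 3 Influence Width for Counterfactual Generation

**Latent-variable model.** The latent variable $z=(c,s)\in\mathbb R^d$ has an arbitrary positive density, and $x=g(z)\in\mathbb R^m$. The index sets $C$ and $S$ of content and style have sizes $d_c,d_s\ge1$. The map $g$ is a *decoder*, meaning a homeomorphism onto a closed subset of $\mathbb R^m$.

An estimated model of the same kind *matches* the data if it gives $x$ the same law. The image of a decoder is the support of that law. For a matching model, therefore,
$$h:=g^{-1}\circ\hat g$$
is a homeomorphism of $\mathbb R^d$.

**The guarantee of Yan et al.** Let $\mathcal G_j$ be the set of rows in which column $j$ of the Jacobian $J_g$ is not identically zero, and define $\hat{\mathcal G}_j$ likewise. Their theorem says that a matching model minimizing $\sum_{k\in S}|\hat{\mathcal G}_k|$ recovers $c$ up to an invertible map, under three hypotheses.

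- **(Y1)** The map $g$ is smooth with a smooth inverse.
- **(Y2)** Each row of $J_g$ takes values that span the coordinate subspace of its support. Some matrix with the support of $J_h$ sends these values to vectors supported within the support of the same row of $J_{\hat g}$.
- **(Y3)** $|\mathcal G_j|>|\mathcal G_k|$ for all $j\in C$ and $k\in S$.

Hypothesis (Y2) gives $\hat{\mathcal G}_k\supseteq\mathcal G_j$ whenever $z_j$ depends on $\hat z_k$. It thus forbids the estimator to cancel one influence against another.

**Influence width.** Fix a locally Lipschitz *renderer* $\Phi:\mathbb R^p\times\mathbb R^m\to\mathbb R^m$. For $1\le r\le m$, identify $\mathbb R^r$ with $\mathbb R^r\times\{0\}$. A *sheet of width $r$* is a set $\Phi(\omega,\mathbb R^r)$.

The *width* $\operatorname{wd}_j(g)$ is the least $r$ such that $g$ maps every line parallel to the $j$-th axis into a sheet of width $r$. It is infinite if no such $r$ exists. The parameter $\omega$ is unknown and may change from line to line.

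The basic case is the *affine renderer* $\Phi((U,b),v)=Uv+b$, whose sheets are the affine subspaces of dimension at most $r$. Here
$$\operatorname{wd}_j(g)\le|\mathcal G_j|,$$
and the gap can be as large as $m-1$. In each of the following examples the style coordinates have width at most $r$, although $J_g$ can have full support.

- Each style coordinate edits at most $r$ entries of $x$, at positions chosen by the content.
- $g(c,s)=b(c)+U(c)f(c,s)$, with $U(c)\in\mathbb R^{m\times r}$ and any $f$.
- $g(c,s)=b(c)+\mathcal N_{\omega(c)}(f(c,s))$, where $\mathcal N$ is a ReLU network of fixed architecture with $r$ inputs. Here the renderer is the network followed by a translation.

**Generic generators.** Some generators must be excluded. For example, both coordinates of $(c,s)\mapsto(c,s,cs)$ have affine width one, so they can be exchanged.

Fix any locally Lipschitz $g_0:\mathbb R^d\to\mathbb R^m$ and locally Lipschitz matrices $A_j(z)\in\mathbb R^{m\times m}$. Put $n=p+d$ and
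$$g_\theta(z)=g_0(z)+\sum_{j=1}^dA_j(z)\,q_j(z_j),\qquad q_j(t)=\sum_{\ell=0}^{n-1}\theta_{j\ell}\tanh^\ell t,\qquad\theta_{j\ell}\in\mathbb R^m.\tag{1}$$
Our guarantees hold for **every** $g_0$ and Lebesgue-almost every $\theta$. The exceptional set does not depend on the latent density or on the estimator. If $g_0$ has a Lipschitz inverse and the $A_j$ are bounded and Lipschitz, then $g_\theta$ is a decoder for all small $\theta$.

Let $W_j(z)$ be the column space of $A_j(z)$. It consists of the directions in which coordinate $j$ acts generically. Two choices are of particular interest.

- **Sparse setting.** The renderer is affine, $g_0$ is a smooth embedding with supports $\mathcal G_j$, and $A_j$ projects onto the coordinates in $\mathcal G_j$. We take $r=\max_{k\in S}|\mathcal G_k|$. This is the model of Yan et al., and (1) preserves its zeros.
- **Dense setting.** We take $A_j=I$ for $j\in C$ and $A_k=0$ for $k\in S$. Only the offset $b(c)$ in the examples is perturbed, so the style mechanism need not be generic.

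## 4 Identifiability of Content and Style

Call a nonempty set $J\subseteq\{1,\dots,d\}$ *$r$-rich* if
$$\dim\sum_{j\in J}W_j(z)\ \ge\ r+|J|\qquad\text{for all }z.\tag{2}$$

### 4.1 Narrow Influences for Content Identification

**Assumption 1 (Content identification).**

i. The map $g=g_\theta$ is a decoder, and $\operatorname{wd}_k(g)\le r$ for all $k\in S$.

ii. Every set $J$ that meets $C$ is $r$-rich.

**Theorem 1.**

**(a)** *For almost every $\theta$, Assumption 1 implies the following. Take any matching model with $\hat d_s$ style coordinates, each of width at most $r$. Then $\hat d_s\le d_s$, and $c=\psi(\hat c)$ for a continuous map $\psi$. If $\hat d_s=d_s$, then $\psi$ is a homeomorphism. In particular, content is identified by every solution of*
$$\min\ \max_{k\in S}\operatorname{wd}_k(\hat g)\qquad\text{over matching models.}\tag{3}$$

**(b)** *Conversely, let the renderer be affine, the $A_j$ constant, and $g_0(z)=Mz$ with $M$ of rank $d$. Put $V_j=W_j+\mathbb RM_{:,j}$. Suppose that $\dim V_k\le r$ for all $k\in S$, and that $\dim\sum_{j\in J}V_j<r+|J|$ for some $J$ that meets $C$.*

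*Then, for every small $\theta$, Assumption 1-i holds, yet there is a smooth matching model with $d_s$ style coordinates of width at most $r$ in which $c$ is not a function of $\hat c$. If the $V_j$ are coordinate subspaces, this model has $|\hat{\mathcal G}_k|\le r$ for every style coordinate.*

Appendix A.2 contains the proof.

**Interpretation.** No narrow curve in the data manifold can change the content. Two observations therefore have the same content exactly when a chain of narrow curves joins them. Objective (3) does not require $r$ to be known. If a valid $r$ is known instead of $d_s$, then $d_s$ is the largest number of coordinates of width at most $r$ in a matching model.

**Discussion on assumptions.** In the dense setting, Assumption 1-ii is simply
$$r\le m-d.$$
Part (b) shows that the conclusion fails at $r=m-d+1$. For styles of width one, a single observed coordinate beyond the latent dimension suffices.

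In the sparse setting, Assumption 1-ii reads
$$\Big|\bigcup_{j\in J}\mathcal G_j\Big|\ \ge\ |J|+\max_{k\in S}|\mathcal G_k|\qquad\text{whenever }J\cap C\ne\emptyset.\tag{4}$$
The cases $|J|=1$ are exactly (Y3). The other cases account for the $|J|-1$ entries that an estimator can cancel by combining $J$ columns.

Applying part (b) with $M=J_{g_0}(0)$ gives $V_j=W_j$. Hence, for each support pattern, (4) is necessary and sufficient for the conclusion of (a) to hold for all base generators with those zeros.

**Contrast with prior work.** Theorem 1 replaces support size by width, drops (Y2), and allows any continuous invertible estimator. Objective (3) uses a maximum where Yan et al. use a sum; Corollary 1 below treats their sum.

The extra cases in (4) are the unavoidable cost of dropping (Y2). Take $d=2$, $m=3$, content support $\{1,2,3\}$ and style support $\{1,2\}$. Then (Y3) holds. Yet for an open set of $\theta$, part (b) gives a model with the wrong content that scores at least as well as the truth under their objective.

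### 4.2 Separated Influences for Style Identification

**Assumption 2 (Separated style influences).** Every $J\subseteq S$ with $|J|\ge2$ is $r$-rich.

We say that a model has *monotone style mechanisms* if $(c,s)$ is the image of $(c,\tilde s)$ under a homeomorphism of $\mathbb R^d$, where each $s_k$ depends only on $(\tilde s_k,c)$ and increases with $\tilde s_k$. Each $\tilde s_k$ must be standard normal and independent of $c$. The $\tilde s_k$ may depend on one another.

**Theorem 2.** *For almost every $\theta$, Assumptions 1 and 2 imply the following. Take a matching model with $d_s$ style coordinates of width at most $r$, and suppose that $g$ and $\hat g$ are $C^1$ immersions. Then there is a permutation $\pi$ of $S$ such that $s_{\pi(k)}$ depends only on $(\hat s_k,\hat c)$ and is strictly monotone in $\hat s_k$. If both models have monotone style mechanisms, then*
$$\hat{\tilde s}_k=\pm\tilde s_{\pi(k)}\qquad(k\in S),$$
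*with constant signs.*

**Corollary 1.** *In the sparse setting, for almost every $\theta$, suppose that Assumptions 1 and 2 hold and that $g$ is an immersion. Among matching models whose decoders are $C^1$ immersions, every minimizer of $\sum_{k\in S}|\hat{\mathcal G}_k|$ satisfies the conclusions of Theorems 1(a) and 2.*

Appendix A.3 contains both proofs.

**Interpretation.** Hold the content of a sample fixed and copy one exogenous style value from a reference sample. Theorem 2 says that, up to the names of the style coordinates, the learned model then produces the true counterfactual. Corollary 1 gives this guarantee for the original objective of Yan et al., without (Y2).

**Discussion on assumptions.** Assumption 2 is empty when $d_s=1$. It also holds when $r\ge2$ and the style subspaces $W_k(z)$ are linearly independent and have dimension $r$. Appendix A.3 shows that it cannot be omitted.

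**Contrast with prior work.** The second theorem of Yan et al. identifies $s$ as a block when no style support lies inside a content support. Ours allows all supports to be full and separates the style coordinates. It identifies $\tilde s$, on which the intervention acts, and does not claim that $\hat s$ is a function of $s$ alone.

## 5 Counterfactual Generation from Finite, Noisy Samples

For quantitative statements we restrict the latents to $Q=[0,1]^d$. Fix $\Lambda\ge1$. A *bounded sheet* is a set
$$\{\Phi(\omega,v):v\in\mathbb R^r,\ \|v\|\le\Lambda\}\qquad\text{with }\|\omega\|\le\Lambda.$$
A $\Lambda$-bi-Lipschitz map $\hat g:Q\to\mathbb R^m$ is an *$\varepsilon$-fit* if both of the following hold.

- The Hausdorff distance between $\hat g(Q)$ and $g(Q)$ is at most $\varepsilon$.
- The image of each segment parallel to a style axis lies within $\varepsilon$ of a bounded sheet.

**Theorem 3.** *Suppose that Assumption 1-ii holds.*

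**(a)** *There is $\alpha=\alpha(p,d,r)>0$ with the following property. For almost every $\theta$ such that $g=g_\theta$ is bi-Lipschitz on $Q$, and for every $\Lambda$, there is a constant $K$ such that, for all $\varepsilon\ge0$, every $\varepsilon$-fit satisfies*
$$\|c-c'\|\le K\big(\|\hat c-\hat c'\|+\varepsilon^\alpha\big),\qquad\|\hat c-\hat c'\|\le K\big(\|c-c'\|+\varepsilon^\alpha\big)\tag{5}$$
*whenever $\|g(z)-\hat g(\hat z)\|\le\varepsilon$ and $\|g(z')-\hat g(\hat z')\|\le\varepsilon$.*

**(b)** *Let the renderer be affine, and let each $A_j$ with $j\in C$ be constant of rank at least $w>(r+2)(d+1)$. Then (a) holds with any positive*
$$\alpha<\frac1{r+1}\Big(1-\frac{(r+2)(d+1)}{w}\Big).$$

**(c)** *In the dense setting with the affine renderer and an injective linear $g_0$, statement (a) fails for every $\alpha>1/(r+1)$.*

The first inequality in (5) says that editing $\hat s$ nearly preserves the content. The second says that little style leaks into $\hat c$. In the dense setting $w=m$, so the exponents in (b) and (c) agree in the limit $m\to\infty$.

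**Learning objective.** Given a sample, let $\mathcal L(\hat g)$ be the least $\varepsilon$ for which the two conditions above hold with the sample in place of $g(Q)$.

**Corollary 2.** *In the situation of Theorem 3(a) or (b), suppose that $g$ is itself a $\nu$-fit and that the latent density on $Q$ is bounded away from zero. Observe $N\ge2$ independent draws of $g(z)$, each corrupted by an arbitrary error of norm at most $\nu$. With probability at least $1-1/N$, every $\Lambda$-bi-Lipschitz $\hat g$ with $\mathcal L(\hat g)\le\mathcal L(g)$ satisfies (5) with*
$$\varepsilon=2\nu+O\big((\log N/N)^{1/d}\big).$$

Appendix A.4 contains both proofs.

## 6 Conclusion and limitations

Content can be identified when style is narrow, even if it is not sparse. Condition (2) marks the threshold, and identification is stable up to that threshold.

The results exclude a null set of generators, and the constants in (5) depend on the generator. The general exponent in Theorem 3(a) is very small. The example behind Theorem 3(c) has true style width one, so better exponents may hold when the width budget is tight. We give no efficient algorithm for our objectives and report no experiments.

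## A Appendix

### A.1 Auxiliary Lemmas

The constant $K$ may change from line to line. It may depend on $g_0$, the $A_j$, $\Phi$, the dimensions and a bound $B\ge1$. It never depends on the scales $\rho,\tau\in(0,1]$. We write $\sigma_k$ for the $k$-th largest singular value.

**Lemma 1.** *Let $Y\subseteq[-B,B]^e$, and let $F(y,\theta)=H(y)\theta+F(y,0)$ be $K$-Lipschitz in $y\in Y$ for $\|\theta\|\le B$. Suppose that $\sigma_k(H(y))\ge\sigma>0$ on $Y$. Then the set*
$$\{\theta:\|\theta\|\le B,\ \|F(y,\theta)\|\le\tau\text{ for some }y\in Y\}$$
*has outer measure at most $K\tau^{-e}(\tau/\sigma)^k$.*

*Proof.* Choose a $\tau$-net in $Y$ with at most $K\tau^{-e}$ points. Each $\theta$ in the set satisfies $\|F(y,\theta)\|\le K\tau$ at some net point $y$. This confines its components along the first $k$ right singular vectors of $H(y)$ to intervals of length $K\tau/\sigma$. Its other components lie in $[-B,B]$. Summing over the net gives the bound. ∎

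**Interpolation.** Suppose that $\ell\le n$ numbers in $[-B,B]$ are pairwise at least $\rho$ apart. Their images under $\tanh$ are then at least $\rho/K$ apart. By Lagrange's formula, we can prescribe $q_j$ at these numbers through a linear map from values to coefficients of norm at most $K\rho^{-(\ell-1)}$.

**Configurations.** Fix $J$ and $j_0\in J$. A *configuration* consists of points $z^1,\dots,z^n$ that agree outside $J$, a parameter $\omega\in\mathbb R^p$, and vectors $v^1,\dots,v^n\in\mathbb R^r$. Its *anchors* are the numbers $z^a_{j_0}$. It is *$\rho$-separated* if $|z^a_j-z^b_j|\ge\rho$ for all $j\in J$ and $a\ne b$. Its *residual* is the norm of
$$F=\big(g_\theta(z^a)-\Phi(\omega,v^a)\big)_{a=1}^n.$$

**Lemma 2.** *Let $J$ be $r$-rich, and prescribe the anchors. Consider the $\theta$ with $\|\theta\|\le B$ for which some $\rho$-separated configuration, with these anchors and all entries in $[-B,B]$, has residual at most $\tau$. They form a set of outer measure at most*
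$$K\tau\rho^{-n(n-1)(r+d)},$$
*where $K$ does not depend on the anchors.*

*Proof.* Let $y$ collect the entries other than the anchors. Since $n=p+d$, their number is
$$e=p+(d-|J|)+n(|J|-1+r)=n(r+|J|)-|J|.$$
The vector $F=H(y)\theta+F(y,0)$ is affine in $\theta$. On the stated bounded sets it is Lipschitz in $y$, uniformly in the anchors.

Let $\mathcal I$ be the interpolation map that prescribes $q_j(z^a_j)$ for all $j\in J$ and $a\le n$, and sets $q_j=0$ for $j\notin J$. Then $\|\mathcal I\|\le K\rho^{-(n-1)}$. The matrix $H(y)\mathcal I$ is block diagonal, with $a$-th block $[A_j(z^a)]_{j\in J}$.

By (2) and compactness, each block has $r+|J|$ singular values of size at least $1/K$. Since $e+1\le n(r+|J|)$, it follows that
$$\sigma_{e+1}(H(y))\ge\rho^{n-1}/K.$$
Apply Lemma 1 with $k=e+1$, and use $e+1\le n(r+d)$. ∎

**Lemma 3.** *The following holds for almost every $\theta$. Let $z^1,z^2,\dots$ be an infinite sequence that $g_\theta$ maps into one sheet of width $r$. Let $I$ be a set of coordinates, each taking pairwise distinct values along the sequence, and one of them taking only rational values. Then some $J\supseteq I$ is not $r$-rich.*

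*Proof.* Let $\tau\to0$ in Lemma 2. Take the countable union of the resulting null sets over $r$, all $r$-rich $J$, all $j_0\in J$, rational anchors, and integers $B$ and $1/\rho$. For $\theta$ outside this union, no separated configuration with $r$-rich $J$ and rational anchors has residual zero.

Given the sequence, pass to a subsequence along which every coordinate is either constant or injective. Let $J\supseteq I$ be the set of injective coordinates. The first $n$ points give a separated configuration with rational anchors and residual zero. Hence $J$ is not $r$-rich. ∎

### A.2 Proof for Theorem 1

**Part (a).** Fix $\theta$ as in Lemma 3. Let $\gamma$ be the image under $h$ of a line parallel to an estimated style axis. Then $g(\gamma)$ lies in a sheet of width $r$.

Suppose that a content coordinate $j_0$ is not constant on $\gamma$. By the intermediate value theorem, it takes infinitely many rational values there. Lemma 3 with $I=\{j_0\}$ then contradicts Assumption 1-ii. Thus $c$ is constant along every estimated style line. Consequently $c=\psi(\hat c)$, where $\psi$ is continuous and onto.

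Recall invariance of domain: a continuous injection $\mathbb R^a\to\mathbb R^b$ requires $a\le b$, and it is open if $a=b$. For fixed $\hat c$, the map $h$ injects $\{\hat c\}\times\mathbb R^{\hat d_s}$ into $\{\psi(\hat c)\}\times\mathbb R^{d_s}$. Hence $\hat d_s\le d_s$.

Now let $\hat d_s=d_s$. The sets $h(\{\hat c\}\times\mathbb R^{d_s})$, for $\hat c\in\psi^{-1}(c)$, partition the connected set $\{c\}\times\mathbb R^{d_s}$ into relatively open pieces. There can be only one piece. So $\psi$ is a continuous bijection of $\mathbb R^{d_c}$, and therefore a homeomorphism.

Finally, the true model is feasible in (3), so every solution has style widths at most $r$.

**Part (b).** Here $g(z)=\sum_jf_j(z_j)$, where $f_j(t)=tM_{:,j}+A_jq_j(t)\in V_j$. For small $\theta$, this map is smooth and bi-Lipschitz, and $\operatorname{wd}_k(g)\le\dim V_k\le r$ for $k\in S$. Thus Assumption 1-i holds.

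Choose a set $P$ of $|J|$ rows such that $M_{P,J}$ is invertible. Define new latent coordinates by
$$y_J=\Big[\sum_{j\in J}f_j(z_j)\Big]_P,\qquad y_l=z_l\quad(l\notin J).$$
For small $\theta$, the map $z\mapsto y$ differs from an invertible linear map by a smooth map with small Lipschitz constant. It is therefore a diffeomorphism of $\mathbb R^d$. Let $\hat g(y)=g(z)$, and give $y$ the induced density. This model matches the data.

Put $V=\sum_{j\in J}V_j$. The coordinate functionals indexed by $P$ are linearly independent on $V$, because $M_{P,J}$ is invertible. For $l\in J$, the derivative $\partial\hat g/\partial y_l$ lies in $V$ and is annihilated by a fixed choice of $|J|-1$ of these functionals. It therefore stays in a fixed subspace of dimension
$$\dim V-|J|+1\le r.$$
For $l\in S\setminus J$, the derivative stays in $V_l$. If the $V_j$ are coordinate subspaces, so are all these subspaces.

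Every $y_l$ with $l\in J\cup S$ thus has width at most $r$. A content coordinate in $J$ is a nonconstant function of $y_J$, so it depends on some $y_{l_0}$ with $l_0\in J$. Declare $d_s$ of the coordinates in $J\cup S$, including $l_0$, to be the estimated style. Then $c$ is not a function of $\hat c$. ∎

### A.3 Proof for Theorem 2 and Corollary 1

Fix $\theta$ as in Lemma 3. Both decoders are $C^1$ embeddings with the same image, so $h$ is a $C^1$ diffeomorphism.

**Claim.** *If $\operatorname{wd}_k(\hat g)\le r$, there is $\pi(k)\in S$ such that $\partial_kh$ is everywhere a nonzero multiple of the $\pi(k)$-th basis vector.*

The content entries of $\partial_kh$ vanish by the first step of A.2. Suppose that two style entries $j,j'$ are nonzero at some point. Then $z_j$ and $z_{j'}$ are strictly monotone along a short segment in direction $k$. Choose infinitely many points on it at which $z_j$ is rational. By Lemma 3, some $J\supseteq\{j,j'\}$ is not $r$-rich. This contradicts Assumption 1-ii or Assumption 2.

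Since $J_h$ is invertible, $\partial_kh$ has exactly one nonzero entry at each point. The open sets $\{\partial_kh_j\ne0\}$ therefore partition $\mathbb R^d$, and by connectedness only one is nonempty. This proves the claim. Invertibility of $J_h$ also shows that $\pi$ is injective.

**Theorem 2.** The claim applies to every $k\in S$, so $\pi$ is a permutation. The coordinate $s_{\pi(k)}$ has zero derivative in all other estimated style coordinates. Its derivative in $\hat s_k$ never vanishes and so has constant sign. This proves the first assertion.

With monotone style mechanisms, we obtain $\tilde s_{\pi(k)}=\phi_k(\hat{\tilde s}_k,\hat c)$. The map $\phi_k$ is continuous, and it is strictly monotone in its first argument with a direction that does not depend on $\hat c$.

Because the model matches the data, $h(\hat z)$ has the law of $z$. Thus $\tilde s_{\pi(k)}$ is standard normal and independent of $c$, and by Theorem 1 it is independent of $\hat c$. For almost every $\hat c$, the monotone map $\phi_k(\cdot,\hat c)$ therefore preserves the standard normal law. Comparing distribution functions shows that it is $t\mapsto t$ if increasing and $t\mapsto-t$ if decreasing. Continuity extends this to every $\hat c$. ∎

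**Corollary 1.** Let $S'=\{k\in S:|\hat{\mathcal G}_k|\le r\}$. For $k\in S'$, the claim and the chain rule show that column $k$ of $J_{\hat g}$ has the same support as column $\pi(k)$ of $J_g$.

Each of the other $d_s-|S'|$ estimated style columns has more than $r$ entries in its support. Each of the other $d_s-|S'|$ true style columns has at most $r$. If $S'\ne S$, the estimated model therefore scores strictly worse than the truth. So a minimizer has $S'=S$, and both theorems apply. ∎

**Why Assumption 2 is needed.** Run the construction of A.2(b) with a set $J\subseteq S$ such that $|J|\ge2$ and $\dim V<r+|J|$. Replacing $y_J$ by any invertible linear image leaves the dimension count unchanged, so all style widths remain at most $r$. These models cannot all separate the style coordinates.

### A.4 Proof for Theorem 3 and Corollary 2

Once $\theta$ is fixed, constants may also depend on $\theta$ and $\Lambda$, but not on the fit or on $\varepsilon$. A *dyadic* scale is a number $2^{-i}$ with integer $i\ge1$. We first establish the following property for almost every $\theta$, with the exponents of (a) and (b).

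> **(P)** If $\gamma$ is a path in $Q$ and $g(\gamma)$ lies within $\varepsilon$ of a bounded sheet, then each content coordinate varies by at most $K\varepsilon^\alpha$ on $\gamma$.

**Step 1: (P) for a general renderer.** Put $\kappa=n^2(r+d)$. For dyadic $\rho$, there are at most $(2/\rho)^n$ choices of anchors in $\rho\mathbb Z\cap[0,1]$. Apply Lemma 2 with $\tau=\rho^\kappa$, and sum over these anchors and all pairs $(J,j_0)$ with $j_0\in J\cap C$. The total is at most
$$K\rho^{\,n(r+d-1)}\le K\rho,$$
which is summable over dyadic $\rho$.

By the Borel–Cantelli lemma, almost every $\theta$ has the following property for each integer $B$. At all sufficiently small dyadic scales $\rho$, every such $\rho$-separated configuration with entries in $[-B,B]$ has residual greater than $\rho^\kappa$. Take $B\ge\Lambda$.

By Ramsey's theorem, there is an integer $R$ such that every colouring of the pairs from $R$ points with $2^d$ colours contains $n$ points whose pairs share one colour. Put $L=dR^2$ and $\alpha=(\kappa+1)^{-L}$.

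Suppose that a content coordinate $j_0$ varies by at least $R\eta$ on $\gamma$, where $\eta$ is dyadic and at most a small constant $\eta_0$. Choose $R$ points of $\gamma$ whose $j_0$-th coordinates are distinct multiples of $\eta$. Define dyadic scales
$$\rho_i=\eta^{(\kappa+1)^i},\qquad0\le i\le L.$$
These points determine fewer than $L$ coordinatewise distances. Hence, for some $i<L$, none of the distances lies in $[\rho_{i+1},\rho_i)$. Put $\rho=\rho_i$.

Colour each pair of points by the set of coordinates in which they differ by at least $\rho$. This set contains $j_0$. Select $n$ points whose pairs share a colour $J$. Outside $J$, their coordinates differ by less than $\rho^{\kappa+1}$. Replace those coordinates by the coordinates of the first point.

Together with the nearest points on the sheet, this gives a $\rho$-separated configuration with anchors in $\rho\mathbb Z\cap[0,1]$. Its residual is at most $K(\varepsilon+\rho^{\kappa+1})$. Therefore
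$$\rho^\kappa<K(\varepsilon+\rho^{\kappa+1}).$$
If $K\eta_0\le1/2$, this yields $\varepsilon\ge\rho^\kappa/(2K)\ge\rho^{\kappa+1}\ge\rho_L$. In other words, $\eta\le\varepsilon^\alpha$.

If the variation of the coordinate is $\delta\in(0,1]$, choose the largest dyadic $\eta\le\min(\eta_0,\delta/R)$. Then $\delta\le K\eta\le K\varepsilon^\alpha$, which is (P).

**Step 2: (P) with the exponent of (b).** Fix $j\in C$. Let $y$ consist of a unit vector $\lambda\in\mathbb R^{r+2}$ and points $z^1,\dots,z^{r+2}\in Q$ whose $j$-th coordinates are pairwise at least $\rho$ apart. It has $e=(r+2)(d+1)$ entries. Put
$$F(y,\theta)=\sum_a\lambda_ag_\theta(z^a)=H(y)\theta+F(y,0).$$

For $u\in\mathbb R^m$, interpolate the values $q_j(z^a_j)=\lambda_au$ and set the other $q_l$ to zero. This is possible because $r+2\le n$ for the affine renderer. It gives $H(y)\theta=A_ju$ with $\|\theta\|\le K\rho^{-(r+1)}\|u\|$. Hence $\sigma_w(H(y))\ge\rho^{r+1}/K$.

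Lemma 1 with $\tau=\rho^{1/\alpha}$ and $k=w$ gives the bound
$$K\rho^{(w-e)/\alpha-(r+1)w}.$$
The exponent is positive by the choice of $\alpha$. By the Borel–Cantelli lemma, for almost every $\theta$ and all small dyadic $\rho$, every such $y$ satisfies $\|F(y,\theta)\|>\rho^{1/\alpha}$.

Suppose that $z_j$ varies by at least $(r+1)\rho$ on $\gamma$. We can then choose the points $z^a$ on $\gamma$. Their images lie within $\varepsilon$ of $r+2$ points in an affine subspace of dimension at most $r$. Those points satisfy a linear relation with a unit coefficient vector $\lambda$. Thus
$$\rho^{1/\alpha}<\|F(y,\theta)\|\le\sqrt{r+2}\,\varepsilon.$$
Choosing the largest admissible dyadic $\rho$, as in Step 1, proves (P).

**Step 3: (P) implies (5).** We may assume $\varepsilon\le1$, since (5) is otherwise trivial. Note that $\alpha\le1$.

By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Extend the inverses of $g|_Q$ and $\hat g$, and project onto $Q$. This gives Lipschitz maps $E,\hat E:\mathbb R^m\to Q$. In this step we put
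$$h=(h_c,h_s)=E\circ\hat g,\qquad\hat h=\hat E\circ g.$$

Whenever $\|g(z)-\hat g(\hat z)\|\le\varepsilon$, we have
$$\|h(\hat z)-z\|\le K\varepsilon,\qquad\|\hat h(z)-\hat z\|\le K\varepsilon.\tag{6}$$
Every $z$ and every $\hat z$ has such a partner. Hence $g\circ h-\hat g$, $h\circ\hat h-\mathrm{id}$ and $\hat h\circ h-\mathrm{id}$ are all bounded by $K\varepsilon$ on $Q$.

Apply (P) to the images under $h$ of segments parallel to the style axes. Changing one coordinate at a time gives
$$\|h_c(\hat c,u)-h_c(\hat c,u')\|\le K\varepsilon^\alpha\qquad\text{for all }\hat c\text{ and all }u,u'\in[0,1]^{d_s}.\tag{7}$$
Since $h$ is Lipschitz, (6) and (7) imply the first inequality in (5).

For the second, put $\delta=\|c-c'\|+\varepsilon^\alpha$. Let $z(t)$, $0\le t\le1$, be the segment from $z$ to $z'$, and let $\hat c(t)$ be the content part of $\hat h(z(t))$. By (7) and the bound on $h\circ\hat h-\mathrm{id}$,
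$$\|h_c(\hat c(t),u)-c\|\le K\delta\qquad\text{for all }t,u.\tag{8}$$

The Borsuk–Ulam theorem says that a continuous map from the $d_s$-sphere to $\mathbb R^{d_s}$ takes equal values at some antipodal pair. Apply it to $(t,u)\mapsto h_s(\hat c(t),u)$ on the boundary of $[0,1]^{1+d_s}$. We obtain a boundary point $(t,u)$ such that $h_s$ takes the same value at
$$(\hat c(t),u)\qquad\text{and}\qquad(\hat c(1-t),\mathbf 1-u).$$
By (8), the images of these two points under $h$ are within $K\delta$ of each other. Applying $\hat h$ shows that the points themselves are within $K\delta$.

If $t\in\{0,1\}$, then (6) gives $\|\hat c-\hat c'\|\le K\delta$. Otherwise some $u_k\in\{0,1\}$, so $1\le K\delta$, and the same conclusion follows from $\|\hat c-\hat c'\|\le\sqrt d$. This proves (a) and (b).

**Step 4: Part (c).** For every small $\theta$, the generator is bi-Lipschitz and has the form $g(c,s)=b(c)+M_{:,S}\,s$ with $b$ smooth. For small $\delta>0$, define $h_\delta:Q\to Q$ by changing only the first content coordinate:
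$$c_1=\hat c_1+\delta\,\hat c_1(1-\hat c_1)\,\hat s_1.$$
These maps are uniformly bi-Lipschitz bijections of $Q$. So $\hat g=g\circ h_\delta$ has image $g(Q)$.

By Taylor's theorem, the image of a segment in direction $\hat s_1$ lies within $K\delta^{r+1}$ of a polynomial curve of degree at most $r$. Such a curve lies in an affine subspace of dimension at most $r$. Segments in the other style directions have straight images. For a fixed large $\Lambda$, the map $\hat g$ is therefore a $K\delta^{r+1}$-fit.

At $\hat c_1=1/2$, moving $\hat s_1$ from $0$ to $1$ changes $c_1$ by $\delta/4$. The first inequality in (5) would force $\delta\le K\delta^{(r+1)\alpha}$ for all small $\delta$. Hence $\alpha\le1/(r+1)$. ∎

**Corollary 2.** Partition $Q$ into at most $N$ congruent cubes of side $O((\log N/N)^{1/d})$, each of probability at least $2\log N/N$. By a union bound, every cube contains a latent sample with probability at least $1-1/N$.

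On this event, the observed sample is within Hausdorff distance $\varepsilon_N=\nu+K(\log N/N)^{1/d}$ of $g(Q)$. Thus $\mathcal L(\hat g)\le\mathcal L(g)\le\varepsilon_N$. By the triangle inequality, $\hat g$ is a $2\varepsilon_N$-fit, and Theorem 3 applies. ∎
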